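# Minimax Optimal Regret Bounds for Bandit Classification with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

In the abstention model of Yang, Jin and Tan, an agent may exchange the reward of a pulled arm for a fixed payoff and still observe the outcome. For Gaussian arms and a constant abstention cost, the minimax regret remains of order $\sqrt{KT}$. Can abstention change the minimax rate under bandit feedback, as it does under full information? We settle this question for classification with $K$ labels, $N$ experts and adversarial data, by determining the minimax regret up to universal constants for all $N\ge K\ge2$, all horizons $T$ and all abstention costs $c\in[\frac1{2N},1]$. For $c<1/2$, the regret is bounded uniformly in $T$. For $c\le1/2$, bandit feedback costs only an additive $cK\log N/\log K$. For $c>1/2$, a further term appears that is proportional to $2c-1$. The upper bounds are attained by explicit algorithms. The endpoint $c=1$ closes the logarithmic gaps in the minimax regret of ordinary bandit multiclass classification, and improves the EXP4 bound by a factor of $\sqrt{\log K}$.

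## 1 Introduction

An agent in a bandit problem learns about an arm only by pulling it. Ordinarily it must also accept the resulting reward, and this link between learning and earning is what makes exploration expensive. Yang, Jin and Tan (2024) loosened the link by allowing the agent to *abstain*: it takes a fixed payoff, but still sees the outcome of the pulled arm. They proved that this improves the instance-dependent constants of Gaussian bandits. The worst-case rate, however, improves only when abstention is so cheap that one may as well use it at every step.

The full-information counterpart of their model behaves very differently. In classification with expert advice, any abstention cost below $1/2$ reduces the regret from $\sqrt T$ to a constant (Neu and Zhivotovskiy, 2020). It is not clear that such a gain can survive bandit feedback, because the usual reward estimates are so noisy that they produce $\sqrt T$ regret on their own.

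Consider, for example, a personalized version of the advertising problem of Yang et al. Each visitor will respond to one of $K$ offers, and each of $N$ targeting rules recommends an offer. The advertiser displays one offer and learns only whether it succeeded. It may also choose a contract with a guaranteed return, in which case it still observes the response. No targeting rule need be accurate, and the visitors need not follow any distribution.

We determine the minimax regret $R^*$ of this problem. Let $\kappa:=\log\frac{1-c}{c}$. For $\frac1{2N}\le c\le\frac12$,

$$
R^*\asymp cT\wedge\left[cK\log_KN+\left(\frac{\log N}{\kappa}\wedge\sqrt{T\log N}\right)\right].\tag{1}
$$

For $\frac12\le c\le1$,

$$
R^*\asymp T\wedge\left[K\log_KN+\sqrt{T\log N}+(2c-1)\,G\right],\tag{2}
$$

where

$$
G:=\begin{cases}N\log(eKT/N^2)&\text{if }N^2\le KT,\\[2pt] \sqrt{KT\log_K(N^2/T)}&\text{if }N^2>KT.\end{cases}
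$$

**Main contributions.**

(i) In Section 2, we combine the abstention protocol of Yang et al. with expert advice and adversarial labels.

(ii) In the *low-cost setting* $c\le1/2$, we prove (1). For $c<1/2$, Algorithm 1 has horizon-independent regret against an adaptive adversary. For fixed $c<1/2$, this regret has the same order as the optimal number of mistakes when one expert is promised to be perfect.

(iii) In the *high-cost setting* $c>1/2$, we prove (2). Algorithm 2 uses a reward estimate whose bias exactly offsets the cost of abstaining. The lower bound matches every logarithmic factor.

(iv) At $c=1$ abstention is useless, so (2) gives the minimax regret of canonical bandit classification up to constants. It sharpens both the upper and the lower bound of Erez et al. (2024).

### 1.1 Related Work

**Canonical bandit classification.** The problem was popularized by Kakade et al. (2008). EXP4 (Auer et al., 2002) has regret $O(\sqrt{KT\log N})$. For unrestricted rewards, the optimal rate is $\sqrt{KT\log(2N/K)}$ (Kale, 2014; Chase et al., 2025). For a single correct label, Erez et al. (2024) proved the upper bound
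$$O\Big(\sqrt{KT\log N}\wedge\big(N\log(NT)+\sqrt{T\log N}\big)\Big)$$
and a lower bound that matches it up to logarithmic factors. We borrow two of their ideas. One is to add a second regularizer for stability, following Bubeck et al. (2018). The other is to build hard instances from experts that rarely depart from a default label. When one expert is perfect, the optimal mistake bound is $\Theta(K\log_KN)$ (Filmus et al., 2024).

**Online learning with abstention.** The reject option goes back to Chow (1970). Under full information, Neu and Zhivotovskiy (2020) proved the tight rate $\frac{\log N}{1-2c}\wedge\sqrt{T\log N}$ for $c\in[\frac14,\frac12]$; see also van der Hoeven (2020). Our analysis of the rounds in which one label has a weighted majority adapts their comparison with the mix loss. Cortes et al. (2018) and Pasteris et al. (2024) study partial-feedback models in which the experts may also abstain, and their adversarial guarantees grow as $\sqrt T$.

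## 2 Problem Setup

**Bandit classification with abstention.** There are $K\ge2$ arms, $N\ge K$ experts and a known abstention cost $c\in(0,1]$. Each round $t\in[T]$ proceeds as follows.

1. The environment chooses advice $e_t:[N]\to[K]$ and a correct arm $y_t\in[K]$, possibly depending on earlier rounds.
2. The agent sees $e_t$, and chooses an arm $A_t$ and an abstention variable $B_t\in\{0,1\}$, possibly at random.
3. The agent observes $X_t=\mathbf 1\{A_t=y_t\}$. Its reward is $r_t=X_t$ if $B_t=0$, and $r_t=1-c$ if $B_t=1$.

**Remark 1.** The best arm of each round pays $1$. Abstention therefore gives both a fixed reward $1-c$ and a fixed regret $c$ relative to that arm, so the two conventions of Yang et al. coincide here. When $c=1$, accepting is always at least as good as abstaining, and we recover the canonical problem.

**Regret minimization.** The regret of a policy in an environment is
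$$
R(T):=\max_{h\in[N]}\mathbb E\left[\sum_{t=1}^T\big(\mathbf 1\{e_t(h)=y_t\}-r_t\big)\right].
$$
The minimax regret $R^*$ is the infimum over policies of the supremum over environments. It is nondecreasing in $c$. It is also nondecreasing in $N$, since experts can be duplicated. Our upper bounds hold for adaptive environments, and our lower bounds use only oblivious ones.

**Other notations.** We write $\wedge$ and $\vee$ for minimum and maximum, $x_+=x\vee0$, and $\log_KN=\log N/\log K$. Division by zero gives $+\infty$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. The uniform distribution on $[K]$ is $u$, and
$$\eta_K:=\frac{\log K}{8K}<\frac1{12}.$$
Both algorithms maintain a distribution $w_t$ over experts, with $w_1$ uniform. The *mass* of arm $i$ is $p_t(i):=\sum_{h:e_t(h)=i}w_t(h)$. If $A_t$ is drawn from $q_t$, the importance-weighted estimate is $\hat x_t(i):=\mathbf 1\{A_t=i\}X_t/q_t(i)$, taken to be zero when $A_t\ne i$. Finally, $\mathbb E_t$ conditions on the earlier rounds and on $(e_t,y_t)$.

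## 3 Low-Cost Setting

Algorithm 1 distinguishes two kinds of rounds.

If one arm has more than half of the mass, the algorithm pulls it. When that arm is wrong, *every* other arm is credited with a reward. This estimate never undervalues an expert, and it needs no importance weights. The round then behaves like a binary problem with full information.

If no arm has a majority, the experts earn at most $1/2$ on average. Abstention earns more, so the algorithm abstains and uses the pull to explore.

> **Algorithm 1: Low-Cost Exponential Weights with Abstention**
>
> **Input:** $c\in(0,\frac12)$. Set $\eta=\frac{\kappa}{16}\wedge\frac{\log K}{32cK}$ and $\beta=4c\wedge1$.
>
> For $t=1,2,\dots$:
>
> 1. Let $a\in\arg\max_ip_t(i)$ and $\varepsilon=1-p_t(a)$.
> 2. *Majority round* ($\varepsilon<\frac12$). Pull $a$, and abstain with probability
> $$\alpha=1\wedge\frac{-\log(1-\varepsilon+\varepsilon e^{-\eta})}{\eta c}.$$
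> Set $\hat g_t(a)=X_t$, and $\hat g_t(i)=1-X_t$ for $i\ne a$.
> 3. *Search round* ($\varepsilon\ge\frac12$). Abstain, and draw $A_t$ from $q_t=(p_t+u)/2$. Set $\hat g_t=1-\beta+\beta\hat x_t$.
> 4. Update $w_{t+1}(h)\propto w_t(h)\exp\big(\eta\,\hat g_t(e_t(h))\big)$.

### 3.1 Upper Bounds

**Theorem 1.** *For all $c\in(0,\frac12)$ and all $T$, Algorithm 1 guarantees*
$$R(T)\le32cK\log_KN+\frac{16\log N}{\kappa}.$$
*Furthermore, if $c\le\frac12$ and $T\ge16\log N$, then running it with input $c\wedge\big(\frac12-\sqrt{(\log N)/T}\big)$ guarantees*
$$R(T)\le32cK\log_KN+5\sqrt{T\log N}.$$

The proof is in Appendix B.1. The first bound needs no knowledge of $T$, and each round takes $O(N)$ arithmetic operations.

The factor $1/\log K$ comes from allowing one successful exploration to multiply a weight by as much as $K^{1/4}$. Such updates would be unstable for general rewards. Here only one arm per round can trigger them.

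### 3.2 Lower Bounds

**Theorem 2.** *For all $c\in[\frac1{2N},\frac12]$ and all $T$,*
$$R^*\gtrsim cT\wedge\left[cK\log_KN+\left(\frac{\log N}{\kappa}\wedge\sqrt{T\log N}\right)\right].$$

The proof is in Appendix B.2.

**Minimax optimality.** Always abstaining has regret at most $cT$, and $cT\lesssim cK\log_KN$ when $T<16\log N$. Theorems 1 and 2 therefore give (1).

For $c\in[\frac14,\frac12]$ we have $\kappa\asymp1-2c$, so the second term in the brackets is the full-information rate of Neu and Zhivotovskiy. The number of arms multiplies neither $1/(1-2c)$ nor $\sqrt T$.

## 4 High-Cost Setting

Let $\delta:=2c-1>0$. Abstention is now worse than guessing between two labels. Algorithm 2 therefore follows the experts that recommend arms of substantial mass, and uses abstention on behalf of the remaining *light* arms.

The algorithm is mirror descent with the regularizer
$$
\varphi(x)=\frac{x\log x}{\eta}+\psi(x),\qquad\psi(x)=\frac\lambda s\big(x\log x-(x+s)\log(x+s)\big).
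$$
Here $\psi$ is a rescaled negative Bose–Einstein entropy. Since $\psi''(x)=\lambda/(x(x+s))$, it acts as an entropy below $s$ and as a logarithmic barrier above $s$. We write
$$D_\varphi(v,w)=\sum_h\big[\varphi(v(h))-\varphi(w(h))-\varphi'(w(h))(v(h)-w(h))\big].$$

Let $\rho:=KT/N^2$ and $\Lambda:=\log_K(N^2/T)$. The parameters are
$$
(J,\theta)=\begin{cases}\big(1,\;N/(KT)\big)&\text{if }\rho\ge1,\\ \big(K,\;\sqrt{\Lambda/(KT)}\big)&\text{if }\rho<1,\end{cases}
$$
$$
\eta=\eta_K\wedge\sqrt{\frac{\log N}T},\qquad\gamma=\log\Big(1+\frac J2\Big),\qquad s=J\theta,\qquad\lambda=\frac{6\delta J}{\gamma}.
$$

> **Algorithm 2: High-Cost Mirror Descent with Abstention**
>
> **Input:** $T$ and $c\in(\frac12,1]$. If $c>\frac34$, replace $c$ by $1$ before setting $\delta$ and the other parameters.
>
> For $t=1,\dots,T$:
>
> 1. Let $S=\{i:p_t(i)\le3\eta\}$ be the set of light arms, and let $m=p_t(S)$.
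> 2. *Search round* ($m>c$). Abstain, draw $A_t$ from $q_t=(p_t+u)/2$, and set $\hat g_t=\hat x_t$.
> 3. *Mixed round* ($m\le c$). Let $\nu$ and $\nu'$ be $p_t$ conditioned on $[K]\setminus S$ and on $S$, respectively, using $u$ if the set has mass zero. Let $\alpha=m/c$.
>    - With probability $1-\alpha$, draw $A_t\sim\nu$ and accept. Otherwise draw $A_t\sim(\nu+\nu'+u)/3$ and abstain. Let $q_t$ be the overall law of $A_t$.
>    - With $\beta=(\delta/c)\mathbf 1\{m\ge K\theta\}$, set
> $$\hat g_t(i)=\begin{cases}\hat x_t(i)&i\notin S,\\ (1-\beta)(1-X_t)\dfrac{\nu(A_t)}{q_t(A_t)}+\beta\hat x_t(i)&i\in S.\end{cases}$$
> 4. Let $w_{t+1}$ maximize $\sum_hv(h)\hat g_t(e_t(h))-D_\varphi(v,w_t)$ over distributions $v$ on $[N]$.

A light arm receives partial credit whenever an arm drawn from $\nu$ would be wrong. Only a fraction $\beta\le2\delta$ of its estimate carries a large importance weight. This is the source of the factor $2c-1$ in (2).

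### 4.1 Upper Bounds

**Theorem 3.** *For all $c\in(\frac12,1]$ and $T\ge2K\log_KN$, Algorithm 2 guarantees*
$$R(T)\le8K\log_KN+19\sqrt{T\log N}+100(2c-1)G.$$

The proof is in Appendix C.1.

### 4.2 Lower Bounds

**Theorem 4.** *For all $c\in(\frac12,1]$ and all $T$,*
$$R^*\gtrsim T\wedge\left[K\log_KN+\sqrt{T\log N}+(2c-1)G\right].$$

The proof, in Appendix C.2, reduces regret minimization to imitating a hidden expert. With few experts, the agent must test each one about $\log\rho$ times. With many experts, the advice is redrawn in every round, and the agent cannot concentrate on the hidden expert until it has tested that expert about $\Lambda$ times by chance.

**Minimax optimality.** Theorems 3 and 4 and the trivial bound $R^*\le T$ give (2). The case $c=\frac12$ is contained in (1). Since $G\le\sqrt{2KT\log_KN}$, the price of bandit feedback remains additive as long as $2c-1\lesssim\sqrt{(\log K)/K}$.

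**The canonical problem.** At $c=1$, (2) implies $R^*\lesssim\sqrt{KT\log N/\log K}$. This is tight when $N\ge T\ge K\log_KN$. For $N\ge K^2$, it is smaller by a factor of order $\sqrt{\log K}$ than the optimal rate for unrestricted rewards. For small classes, (2) replaces the term $N\log(NT)$ of Erez et al. by the sharp $N\log(eKT/N^2)$.

**Remark 2.** The observation received while abstaining, which is the defining feature of the model of Yang et al., can be worth a polynomial factor. Take $T=K^2$, $N=\lceil K^{5/4}\rceil$ and $2c-1=K^{-1/2}$. Then (2) gives $R^*\asymp K\sqrt{\log K}$. If $X_t$ were hidden on abstention, the minimax regret would be $\Omega(K^{5/4})$ as $K\to\infty$. The proof is at the end of Appendix C.2.

## 5 Conclusions and Future Work

Abstention can change the minimax rate under bandit feedback. In single-label classification, it makes the regret bounded below cost $1/2$. Above that cost, it scales the horizon-dependent price of bandit feedback by $2c-1$.

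Our characterization omits $c<1/(2N)$. There Theorem 1 and monotonicity give $R^*=O(1)$, but we have not determined the exact order. Other open directions include high-probability bounds, algorithms whose running time is sublinear in $N$, and the full rate when abstention hides the observation.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- S. Bubeck, M. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
- C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 1970.
- C. Cortes, G. DeSalvo, C. Gentile, M. Mohri and S. Yang. Online learning with abstention. *ICML*, 2018.
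- L. Erez, A. Cohen, T. Koren, Y. Mansour and S. Moran. The real price of bandit information in multiclass classification. arXiv:2405.10027, 2024.
- Y. Filmus, S. Hanneke, I. Mehalel and S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.
- D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. arXiv:2007.12618, 2020.
- S. Kakade, S. Shalev-Shwartz and A. Tewari. Efficient bandit algorithms for online multiclass prediction. *ICML*, 2008.
- S. Kale. Multiarmed bandits with limited expert advice. *COLT*, 2014.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. *COLT*, 2020.
- S. Pasteris, A. Rumi, M. Thiessen, S. Saito, A. Miyauchi, F. Vitale and M. Herbster. Bandits with abstention under expert advice. *NeurIPS*, 2024.
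- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- J. Yang, T. Jin and V. Y. F. Tan. Asymptotically and minimax optimal regret bounds for multi-armed bandits with abstention. arXiv:2402.15127, 2024.

## A Auxiliary Lemmas

We drop the index $t$ when considering a single round.

**Lemma 1** (Bretagnolle–Huber inequality; see Tsybakov, 2009). *For distributions $P,Q$ and any event $E$, we have $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.*

The next lemma is the standard mirror descent bound, stated for estimates that may be biased upwards. Let $\mathbf 1_h$ be the point mass on expert $h$.

**Lemma 2.** *Let $\varphi$ be continuous and strictly convex on $[0,\infty)$ and differentiable on $(0,\infty)$, with $\varphi'(0+)=-\infty$. Let $w_{t+1}$ attain*
$$\Psi_t:=\max_v\Big\{\sum_hv(h)\hat g_t(e_t(h))-D_\varphi(v,w_t)\Big\},$$
*where $v$ ranges over distributions. Suppose that in every round*
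$$\mathbb E_t\hat g_t(i)\ge\mathbf 1\{i=y_t\}\ \text{ for all }i,\qquad\mathbb E_t[\Psi_t-r_t]\le\xi.\tag{3}$$
*Then $R(T)\le\max_hD_\varphi(\mathbf 1_h,w_1)+\xi T$.*

*Proof.* The maximizer has positive coordinates. By the optimality condition, $\hat g_t(e_t(h))+\varphi'(w_t(h))-\varphi'(w_{t+1}(h))$ does not depend on $h$. Hence the affine function
$$v\mapsto\sum_hv(h)\hat g_t(e_t(h))-D_\varphi(v,w_t)+D_\varphi(v,w_{t+1})$$
is constant on the simplex. Its value at $w_{t+1}$ is $\Psi_t$. Evaluating it at $\mathbf 1_h$ and summing over $t$ gives
$$\sum_t\hat g_t(e_t(h))\le D_\varphi(\mathbf 1_h,w_1)+\sum_t\Psi_t.$$
Take expectations and apply (3). ∎

For $\varphi(x)=\eta^{-1}x\log x$, this update is exponential weights. In that case $D_\varphi(\mathbf 1_h,w_1)=(\log N)/\eta$ and $\Psi=\mathrm{mix}_\eta(\hat g)$, where
$$\mathrm{mix}_\eta(g):=\frac1\eta\log\sum_ip(i)e^{\eta g(i)}.$$

**Lemma 3.** *If $q=(p+u)/2$ and $0<\eta\le\eta_K$, then $\mathbb E_t\,\mathrm{mix}_\eta(\hat x)\le(p(y)+2\eta)\vee\frac14$.*

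*Proof.* Let $z=\eta/q(y)$. The estimate vanishes unless $A=y$, so
$$\mathbb E_t\,\mathrm{mix}_\eta(\hat x)=\frac{\log(1+p(y)(e^z-1))}{z}\le p(y)\frac{e^z-1}{z}.$$
If $z\le1$, this is at most $p(y)(1+z)\le p(y)+2\eta$. If $z>1$, then $p(y)\le2q(y)<2\eta$, and also $z\le2K\eta\le\frac14\log K$. The expression is then at most $2\eta K^{1/4}\le\frac14K^{-3/4}\log K\le\frac14$. ∎

**Lemma 4.** *The function $\psi$ of Section 4 has the following properties.*

*(a)* $D_\psi(\mathbf 1_h,w_1)\le\frac\lambda s\log(1+Ns)+\lambda N\log\big(1+\frac1{Ns}\big)$.

*(b) If $w>0$, $g\ge0$ and $\zeta:=(e^{sg/\lambda}-1)w/s\le\frac12$, then*
$$\sup_{x\ge0}\big\{xg-\psi(x)+\psi(w)+\psi'(w)(x-w)\big\}\le2\lambda\zeta.$$

*Proof.* We have $\psi'(x)=\frac\lambda s\log\frac{x}{x+s}<0$ and $x\psi'(x)-\psi(x)=\lambda\log(x+s)$.

(a) The divergence equals $\psi(1)-\psi(0)+N(\psi(0)-\psi(1/N))$. The first difference is negative. For the second, use
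$$\psi(0)-\psi(x)=\frac\lambda s\big(x\log(1+s/x)+s\log(1+x/s)\big).$$

(b) The objective is concave. It is stationary when $\psi'(x)=\psi'(w)+g$, that is, when $x+s=(w+s)/(1-\zeta)$. Its value there is $\lambda\log\frac{x+s}{w+s}=-\lambda\log(1-\zeta)\le2\lambda\zeta$. ∎

## B Analysis of the Low-Cost Setting

### B.1 Upper Bounds

*Proof of Theorem 1.* We verify (3) with $\xi=0$. The first condition holds in a majority round because $1-X\ge\mathbf 1\{i=y\}$ for $i\ne a$. It holds in a search round because $\hat x$ is unbiased. It remains to show $\mathbb E_t\Psi\le\mathbb E_tr$.

**Majority rounds.** Here $X=\mathbf 1\{a=y\}$ is fixed under $\mathbb E_t$. Let
$$\ell=-\frac1\eta\log(1-\varepsilon+\varepsilon e^{-\eta})\ge\frac{\varepsilon(1-e^{-\eta})}{\eta},$$
so that $\alpha=1\wedge(\ell/c)$.

If $X=1$, then $\Psi=1-\ell\le1-\alpha c=\mathbb E_tr$.

If $X=0$, then $\Psi=\eta^{-1}\log(1+\varepsilon(e^\eta-1))$ and $\mathbb E_tr=\alpha(1-c)$. When $\alpha<1$, the inequality $\eta\le\kappa$ gives
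$$\alpha(1-c)=e^\kappa\ell\ge\frac{\varepsilon(e^\eta-1)}{\eta}\ge\Psi.$$
When $\alpha=1$, the inequality $\varepsilon<1-\varepsilon$ gives
$$\Psi\le\frac1\eta\log\big(1+(1-\varepsilon)(e^\eta-1)\big)=1-\ell\le1-c.$$

**Search rounds.** Here $p(y)\le\frac12$ and $\eta\beta\le4c\eta\le\eta_K$. By Lemma 3,
$$\mathbb E_t\Psi=1-\beta+\beta\,\mathbb E_t\,\mathrm{mix}_{\eta\beta}(\hat x)\le1-\beta\big(\tfrac12-2\eta\beta\big).$$
If $c\le\frac14$, then $\beta=4c$, and the right side is at most $1-\beta/4=1-c$. If $c>\frac14$, then $\beta=1$ and $\kappa\le(1-2c)/c\le4(1-2c)$. Hence $2\eta\le\frac12-c$, and the right side is again at most $1-c$.

Lemma 2 now gives $R(T)\le(\log N)/\eta$, which proves the first claim.

For the second claim, let $x=\sqrt{(\log N)/T}\le\frac14$. The modified input has $\kappa\ge\log\frac{1+2x}{1-2x}\ge4x$, and it understates the true cost by at most $x$. The regret is therefore at most $32cK\log_KN+4(\log N)/x+xT$. ∎

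### B.2 Lower Bounds

*Proof of Theorem 2.* We use three block constructions of a standard type. In each, the experts are indexed by $[n]^d$, where $2\le n\le N$ and $d=\lfloor\log_nN\rfloor\ge\frac12\log_nN$. Any remaining experts are duplicates. We draw $h^*$ uniformly from $[n]^d$ and bound the average regret against $h^*$.

Time is divided into $d$ blocks, truncated at $T$. If rounds remain after the last block, all experts recommend the correct arm in them, so they contribute nonnegative regret.

**The term $cK\log_KN$.** Take $n=K$ and blocks of length $\lfloor K/2\rfloor$. Throughout block $i$, expert $h$ recommends $h_i$ and the correct arm is $h^*_i$. With probability at least $\frac12$, the agent never pulls $h_i^*$ during the block. It then loses at least $c$ in each round of the block. Therefore
$$R^*\ge\frac c2\big(T\wedge d\lfloor K/2\rfloor\big)\gtrsim cT\wedge cK\log_KN.\tag{4}$$

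**The remaining term when $c\le\frac14$.** Take $n=\lfloor1/(2c)\rfloor\in[2,N]$ and blocks of length $\lfloor n/2\rfloor\gtrsim1/c$. In round $j$ of block $i$, the experts with $h_i=j$ recommend arm 2 and the others recommend arm 1. The correct arm is the recommendation of $h^*$.

The event $\{h_i^*\ge j\}$ has probability at least $\frac12$. Given this event and the history, arm 2 is correct with probability $1/(n-j+1)\in[\frac1n,\frac12]$. Every action then has expected loss at least $c$. Since $\log n\le\kappa$,
$$R^*\ge\frac c2\big(T\wedge d\lfloor n/2\rfloor\big)\gtrsim cT\wedge\frac{\log N}{\kappa}.$$

**The remaining term when $c>\frac14$.** Take $n=2$ and $\Delta=(1-2c)\vee\sqrt{d/T}$. Since $\kappa\ge2(1-2c)$, it suffices to show $R^*\gtrsim T\wedge(d/\Delta)$. If $\Delta>\frac14$, this follows from (4).

Otherwise, use blocks of length $\lfloor\Delta^{-2}\rfloor$, all of which fit within the horizon. In block $i$, expert $h$ recommends $h_i$. The labels are independent, lie in $\{1,2\}$, and equal $h_i^*$ with probability $\frac12+\Delta$. Abstention earns at most $\frac12+\frac\Delta2$. Thus every action other than accepting arm $h_i^*$ has regret at least $\Delta/2$.

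Fix the other coordinates of $h^*$. The KL divergence between the laws of the labels under the two values of $h^*_i$ is at most
$$\Delta^{-2}\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16.$$
Apply Lemma 1 to the event that the agent accepts arm 1 in a given round of the block. The average regret in that round is at least $e^{-16}\Delta/8$. Summing over rounds gives $R^*\gtrsim d/\Delta$.

Combining (4) with the applicable one of the last two bounds proves the theorem. ∎

## C Analysis of the High-Cost Setting

### C.1 Upper Bounds

*Proof of Theorem 3.* Replacing $c>\frac34$ by $1$ only overstates the cost of abstention, and it at most doubles $\delta$. It therefore suffices to prove the bound for $c\in(\frac12,\frac34]\cup\{1\}$, with $50$ in place of $100$.

Note that $K\theta\le1$. If $\rho\ge1$, this follows from $N^2\le KT\le NT$. If $\rho<1$, it follows from $K\Lambda\le2K\log_KN\le T$.

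We verify (3) with $\xi=18\eta+2\delta K\theta$.

**Search rounds.** These occur only if $c\le\frac34$, so $p(y)\le(1-m)\vee3\eta\le1-c$. The estimate is unbiased. Since $D_\psi\ge0$, Lemma 3 gives
$$\mathbb E_t\Psi\le\mathbb E_t\,\mathrm{mix}_\eta(\hat x)\le1-c+2\eta.$$

**Mixed rounds.** We have $q=(1-\alpha)\nu+\frac\alpha3(\nu+\nu'+u)$ and $\alpha\ge m$. Consequently $q\ge\nu/3$, and
$$
q(i)\ge\frac{p(i)}3>\eta\quad(i\notin S),\qquad q(i)\ge\frac{p(i)+\theta}3\quad(i\in S,\ m\ge K\theta).\tag{5}
$$
Also $\beta\le1\wedge2\delta$.

The estimate is unbiased outside $S$. For $i\in S$,
$$\mathbb E_t\hat g(i)=(1-\beta)(1-\nu(y))+\beta\mathbf 1\{i=y\}.$$
If $i=y$, this equals $1$, because either $m<1$ and $\nu(y)=0$, or $m=c=1$ and $\beta=1$. This proves the first condition in (3).

Write $\hat g=g'+g''$, where $g''(i)=\beta\hat x(i)\mathbf 1\{i\in S\}$. Maximizing the two parts of the objective separately gives $\Psi\le\mathrm{mix}_\eta(g')+\Psi''$, where
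$$\Psi'':=\max_v\Big\{\sum_hv(h)g''(e(h))-D_\psi(v,w)\Big\}.$$

*The first part.* Since $g'\le3$ on $S$, (5) gives $0\le\eta g'\le1$ everywhere. Hence
$$\mathrm{mix}_\eta(g')\le\sum_ip(i)g'(i)+\eta\sum_ip(i)g'(i)^2.$$
The last sum has expectation at most $6$. Indeed, the arms outside $S$ contribute $\mathbf 1\{y\notin S\}\,p(y)/q(y)\le3$, and those in $S$ contribute at most $3m$. Moreover,
$$
\mathbb E_t\sum_ip(i)g'(i)=(1-m)\nu(y)+m(1-\beta)(1-\nu(y)),\qquad\mathbb E_tr=(1-\alpha)\nu(y)+\alpha(1-c).
$$
Subtracting and substituting $\alpha=m/c$, we obtain
$$
\mathbb E_t[\mathrm{mix}_\eta(g')-r]\le m(1-\nu(y))\Big(\frac\delta c-\beta\Big)+6\eta\le2\delta K\theta\,\mathbf 1\{m<K\theta\}+6\eta.\tag{6}
$$

*The second part.* We have $\Psi''=0$ unless $m\ge K\theta$, $y\in S$ and $A=y$. Assume the first two conditions. By (5),
$$z:=\frac{s\beta}{\lambda q(y)}\le\frac{\gamma\theta}{\theta+p(y)}\le\gamma.$$
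Convexity gives $(e^z-1)/z\le(e^\gamma-1)/\gamma=J/(2\gamma)$. It follows that
$$\frac{(e^z-1)p(y)}s\le\frac{p(y)}{2(\theta+p(y))}\le\frac12.$$
Drop the constraint $\sum_hv(h)=1$, and apply Lemma 4(b) to each expert that recommends $y$. The other experts contribute zero, so
$$\mathbb E_t\Psi''\le q(y)\,\frac{2\lambda(e^z-1)p(y)}s=2\beta p(y)\frac{e^z-1}z.$$
If $z\le1$, this is at most $4p(y)\le12\eta$. If $z>1$, then $p(y)<\gamma\theta$, and it is at most $\beta J\theta\le2\delta K\theta$. Together with (6), this proves (3).

**Summing the bounds.** By Lemmas 2 and 4(a),
$$
R(T)\le\frac{\log N}\eta+18\eta T+\underbrace{2\delta K\theta T+\frac\lambda s\log(1+Ns)+\lambda N\log\Big(1+\frac1{Ns}\Big)}_{(\star)}.
$$
The first two terms total at most $8K\log_KN+19\sqrt{T\log N}$.

If $\rho\ge1$, then $Ns=1/\rho$ and $\lambda\le15\delta$. Hence
$$(\star)\le2\delta N+15\delta N+15\delta N\log(1+\rho)\le32\delta G.$$

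If $\rho<1$, then $\Lambda>1$ and $\gamma\ge\frac12\log K$. Also $(Ns)^2=\Lambda K^{\Lambda+1}\le K^{3\Lambda}$, so $1+\log(1+Ns)\le4\Lambda\log K$. Since $K\theta T=\Lambda/\theta=G$,
$$(\star)\le2\delta G+\frac{6\delta}{\theta\gamma}\big(1+\log(1+Ns)\big)\le50\delta G.\qquad∎$$

### C.2 Lower Bounds

Until the proof of Theorem 4, assume $K\ge7$. Relabel the arms as $0,1,\dots,k$, where $k=K-1$, and let $b=\frac12-\frac\delta4\in[\frac14,\frac12)$. The advice will be generated before play begins.

Given the advice, environment $h$ draws the labels independently as follows.

- With probability $b$, the label is $0$.
- Otherwise, the label is $e_t(h)$ if $e_t(h)\ne0$, and is uniform on $[k]$ if $e_t(h)=0$.

Let $\mathbb P_h$ be the law of the interaction. Let $\mathbb P_0$ be the law when a nonzero label is always uniform on $[k]$. Call a round *exploratory* if $A_t\ne0$, and define
$$M=\#\{t:A_t\ne0\},\qquad Y_h=\#\{t:A_t\ne e_t(h)\}.$$

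Let $L_t(h)$ be the likelihood ratio of the agent's history through round $t$ under $\mathbb P_h$ relative to $\mathbb P_0$, with $L_0(h)=1$. With $\omega=(1-b)/k$, its one-round factors are as follows.

| Round | $X_t=1$ | $X_t=0$ |
|---|---|---|
| $A_t=0$ or $e_t(h)=0$ | $1$ | $1$ |
| $A_t=e_t(h)\ne0$ | $k$ | $b/(1-\omega)\in[\frac14,1]$ |
| $A_t$ and $e_t(h)$ distinct and nonzero | $0$ | $1/(1-\omega)\in[1,e^{2/k}]$ |

**Lemma 5.** *In environment $h$, every policy has $R(T)\ge\frac\delta8\mathbb E_hY_h$.*

*Proof.* Abstention earns $b-\delta/4$. If $e_t(h)=0$, expert $h$ earns $b$ in expectation, while accepting a nonzero arm earns $\omega\le\frac18\le b-\frac18$. If $e_t(h)\ne0$, expert $h$ earns $b+\delta/2$, while accepting any other arm earns at most $b$. Thus every round has nonnegative expected regret, and this regret is at least $\delta/8$ when $A_t\ne e_t(h)$. ∎

The next lemma uses a change of measure in the manner of Lai and Robbins (1985).

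**Lemma 6** (Few experts). *For each $\ell\in[k]$, there is an advice sequence in which expert 1 always recommends $0$ and every policy satisfies*
$$
\mathbb E_1Y_1\ge\frac{(N-1)\ell}4\qquad\text{or}\qquad\max_h\mathbb E_hY_h\ge\frac{4^{-\ell}}2\left(\left\lfloor\frac{T\lfloor k/\ell\rfloor}{N-1}\right\rfloor-\ell\right).
$$

*Proof.* Experts $2,\dots,N$ take turns in cyclic order. In each round, the next $\lfloor k/\ell\rfloor$ of them recommend distinct nonzero arms, and all other experts recommend $0$. Each of the experts $2,\dots,N$ then recommends a nonzero arm at least $V:=\lfloor T\lfloor k/\ell\rfloor/(N-1)\rfloor$ times.

We have $\mathbb P_1=\mathbb P_0$ and $Y_1=M$. Suppose that $\mathbb E_0M<(N-1)\ell/4$.

Let $M_h=\#\{t:A_t=e_t(h)\ne0\}$. Since $\sum_hM_h\le M$,
$$\sum_{h\ge2}\mathbb P_0(M_h\ge\ell)\le\frac{\mathbb E_0M}{\ell}<\frac{N-1}4.$$
Under $\mathbb P_0$, an exploratory round has $X_t=1$ with probability $\omega\le1/k$. It then sets at most $k/\ell$ likelihood ratios to zero. Therefore
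$$\sum_{h\ge2}\mathbb P_0(L_T(h)=0)\le\frac{\mathbb E_0M}{\ell}<\frac{N-1}4.$$
Hence, for some $h\ge2$, the event $E=\{M_h<\ell,\ L_T(h)>0\}$ has $\mathbb P_0(E)\ge\frac12$. On $E$, the table gives $L_T(h)\ge4^{-\ell}$, so $\mathbb P_h(E)\ge4^{-\ell}/2$. Finally, $Y_h\ge V-\ell$ on $E$. ∎

**Lemma 7** (Many experts). *Suppose that $\Lambda\ge64$, $T\ge K\Lambda$ and $\log(KT)\le K^{\Lambda/4}$. Then there is a distribution of advice under which every policy satisfies $\max_h\mathbb E_hY_h\ge G/320$.*

*Proof.* Here $G=\sqrt{KT\Lambda}\ge K\Lambda$. Set
$$\mu=\frac1{16}\sqrt{\frac\Lambda{KT}},\qquad n=\Big\lfloor\frac{k\mu T}2\Big\rfloor,\qquad\sigma=\frac\mu{\log(KT)},\qquad H=N\sigma.$$
The hypotheses imply
$$
\mu\le\frac1{16K},\quad k\mu T\ge24,\quad n\ge\frac G{80},\quad\mu n\le\frac\Lambda{512},\quad H\ge\tfrac12K^{\Lambda/4-1/2}\ge K^{\Lambda/8}.\tag{7}
$$
Independently for all $t$ and $h$, let $e_t(h)$ equal each nonzero arm with probability $\mu$, and equal $0$ otherwise. Draw $h^*$ uniformly and run environment $h^*$. Write $\mathbb P$ and $\mathbb E$ for the joint law and its expectation.

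Let $I_t$ indicate that $t$ is among the first $n$ exploratory rounds. Call $h$ *active* at time $t$ if $L_\tau(h)\le H$ for all $\tau<t$. For $j\in[k]$, define
$$
W_t=\frac1N\sum_{h\text{ active}}L_{t-1}(h),\qquad Z_t(j)=\frac1N\sum_{h\text{ active}}L_{t-1}(h)\mathbf 1\{e_t(h)=j\}.
$$
Appending $e_t$ and $A_t$ to the history does not change its likelihood ratio. Thus $\mathbb E_0[I_tW_t]\le\mathbb P(I_t=1)$, and
$$\mathbb E_0[I_tZ_t(j)]=\mathbb P\big(I_t=1,\ h^*\text{ active at }t,\ e_t(h^*)=j\big).\tag{8}$$
The same identity holds with $A_t$ in place of $j$.

*Step 1: no nonzero arm carries much active weight.* Under $\mathbb P_0$ and given the earlier rounds, $Z_t(j)$ is a weighted sum of independent Bernoulli$(\mu)$ variables. The weights lie in $[0,\sigma]$ and total $W_t$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E_0\exp\Big(\frac{Z_t(j)-2\mu W_t}\sigma\Big)\le1.$$
Using $x_+\le\sigma e^{x/\sigma}$, we get
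$$\mathbb E_0\big(Z_t(j)-2\mu W_t-\mu\big)_+\le\sigma e^{-\mu/\sigma}=\frac\sigma{KT}.$$
Sum over $j$ and $t$, and use $\sum_tI_t\le n$. This yields
$$\sum_t\mathbb E_0\Big[I_t\max_{j\in[k]}Z_t(j)\Big]\le2\mu n+\mu n+\sigma\le4\mu n.\tag{9}$$

*Step 2: the hidden expert usually stays active.* Among the rounds with $I_t=1$ and $h^*$ active, let $C$ count those with $e_t(h^*)=A_t$, and let $C'$ count those with $e_t(h^*)\ne0$. By (8) and (9),
$$\mathbb EC\le4\mu n,\qquad\mathbb EC'\le4k\mu n.$$
Put $U=C\log k+2C'/k$. If $h^*$ is inactive in some round with $I_t=1$, the table shows that $U>\log H$. Since $\log k+2\le2\log K$, Markov's inequality and (7) give
$$\mathbb P(U>\log H)\le\frac{8\mu n\log K}{(\Lambda/8)\log K}\le\frac18.$$

*Step 3: counting disagreements.* Markov's inequality gives $\mathbb P(C>n/2)\le8\mu\le\frac18$. The number $V$ of nonzero recommendations of $h^*$ is Binomial$(T,k\mu)$. By Chebyshev's inequality, $\mathbb P(V<n)\le4/(k\mu T)\le\frac16$.

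Thus, with probability at least $\frac12$, we have $U\le\log H$, $C\le n/2$ and $V\ge n$. On this event, at most $n/2$ of the rounds with $I_t=1$ have $A_t=e_t(h^*)$.

- If $M\ge n$, at least $n/2$ of those rounds are disagreements.
- If $M<n$, those rounds include every exploratory round, so $Y_{h^*}\ge V-n/2\ge n/2$.

Hence $\mathbb EY_{h^*}\ge n/4\ge G/320$. ∎

*Proof of Theorem 4.* Monotonicity in $c$ and Theorem 2 at $c=\frac12$ give
$$R^*\gtrsim T\wedge\big(K\log_KN+\sqrt{T\log N}\big).\tag{10}$$
It remains to show $R^*\gtrsim T\wedge\delta G$. If $K\le6$, then $G\le\sqrt{2KT\log_KN}\lesssim\sqrt{T\log N}$, and (10) suffices. For $K\ge7$ there are four cases.

**Case 1: $\rho>e^{5k}$.** Here $G=\sqrt{KT}\,(1+\log\rho)/\sqrt\rho\le4\sqrt{KT}\rho^{-1/4}\le\sqrt T$, so (10) suffices.

**Case 2: $e^5\le\rho\le e^{5k}$.** Apply Lemma 6 with $\ell=\lfloor\frac15\log\rho\rfloor$. Since $\lfloor k/\ell\rfloor\ge K/(4\ell)$, its second bound is at least
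$$\frac{4^{-\ell}}2\Big(\frac{N\rho}{4\ell}-1-\ell\Big)\ge\frac{Ne^{5\ell}}{16\ell\,4^\ell}\ge N\ell.$$
Under either alternative, $\max_h\mathbb E_hY_h\gtrsim N\ell\gtrsim G$. Lemma 5 gives $R^*\gtrsim\delta G$.

**Case 3: $\rho<e^5$ and $\Lambda<64$.** Here $G\lesssim\sqrt{KT}$. Let $N'=\lfloor\sqrt{KT}/13\rfloor<N$. If $N'<K$, then $T<169K$, and (10) gives $R^*\gtrsim T$. Otherwise $KT/N'^2\in[169,676]$. Case 2 with $N'$ experts and monotonicity in $N$ then give $R^*\gtrsim\delta N'\gtrsim\delta G$.

**Case 4: $\Lambda\ge64$.** If $T<K\Lambda$, then $T<2K\log_KN$, and (10) gives $R^*\gtrsim T$. If $\log(KT)>K^{\Lambda/4}$, then $N^2>KT$ implies $2\log N>K^{\Lambda/4}\ge K\Lambda$. In that event $G\le\sqrt{2T\log N}$, and (10) suffices again. Otherwise, Lemmas 5 and 7 give $R^*\gtrsim\delta G$. ∎

*Proof of the claim in Remark 2.* If abstention hides the observation, we may assume that the agent pulls arm $0$ whenever it abstains. Use Lemma 6 with $\ell=1$. In environment 1, every exploratory round is now accepted, and so costs at least $\frac18$ by the proof of Lemma 5. The regret is therefore at least
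$$\frac{N-1}{32}\wedge\frac\delta{64}\left(\left\lfloor\frac{kT}{N-1}\right\rfloor-1\right),$$
which is $\Omega(K^{5/4})$ for the stated parameters. ∎
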